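\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tt}{\widetilde{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\size}{size}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Weighted $\ell_1$ minimization with multiple weighting sets\\
under budgeted isometry conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted $\ell_1$ minimization when several support estimates are available. The recovery theorem of Mansour and Y{\i}lmaz and its later refinements assume the ordinary restricted isometry property (RIP). We show that no hypothesis invariant under column permutations can take advantage of a large support estimate. We then prove stable and robust recovery when the RIP is required only on supports that obey a given system of linear budgets. For arbitrary budgets, arbitrary weights and every isometry constant in $(0,1)$, we give a formula for the order that is necessary and sufficient, up to a small multiple of the largest cost of one coordinate. This yields the sharp constant for the weighted RIP of Rauhut and Ward, and recovery from the optimal order of measurements for any number of estimates. Finally, for Gaussian matrices we show that using only $L$ distinct weights costs a factor of order $(\log N)^{1/L}$ in the worst case, for each fixed $L$.
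\end{abstract}

\section{Introduction}

Many signals are close to sparse in a known basis, and often something is known in advance about where their large coefficients lie. The previous frame of a video is one source of such information, and the low frequency band of a speech signal is another. Several sources of different reliability may be available at once.

In compressed sensing \cite{CRT,Donoho}, a signal $x\in\R^N$ is observed through
\[
y=Ax+e,\qquad \|e\|_2\le\epsilon,
\]
where $A$ is an $n\times N$ matrix and $n<N$. Prior information can be encoded in weights $w\in[0,\infty)^N$, and $x$ is then estimated by a solution $x^\#$ of
\begin{equation}\label{eq:P}
\min_{u\in\R^N}\ \|u\|_{1,w}:=\sum_i w_i|u_i|\quad\text{subject to}\quad\|Au-y\|_2\le\epsilon .
\end{equation}
We say that $x$ is \emph{recovered} if it is the unique solution when $y=Ax$ and $\epsilon=0$.

Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY} analyzed \eqref{eq:P} for one support estimate, and Mansour and Y{\i}lmaz \cite{MY} extended the analysis to several. Their condition was refined by Needell, Saab and Woolf \cite{NSW} and by Chen and Ge \cite{CG}. Ge, Chen and Ng \cite{GCN1,GCN2} treated further orders and $\ell_p$ penalties. All these results use the prior information in the decoder, while asking the matrix to act equally well on all supports of a given cardinality.

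In this paper the prior information also enters the hypothesis on the matrix. Each coordinate has one or more costs, and near-isometry is required only on supports whose costs stay within a budget. Our main theorem determines the budget needed for recovery, up to an additive rounding term. The costs need not be related to the weights, and the ordinary RIP is the case of unit costs.

Section \ref{sec:review} reviews earlier results. In Section \ref{sec:main} we show that sharpening the ordinary RIP condition cannot give the right number of measurements, and then state the main theorem. Section \ref{sec:meas} applies it to determine how many measurements and how many distinct weights are needed. The proofs are in the appendices.

\section{Recovery with partial support information}\label{sec:review}

For $S\subseteq\{1,\dots,N\}$, we write $\one_S$ for the indicator vector of $S$ and $u_S$ for the vector equal to $u$ on $S$ and to zero elsewhere. Inequalities and absolute values of vectors are entrywise, $t_+=\max\{t,0\}$, and logarithms are natural.

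\subsection{Conditions based on the ordinary RIP}

The restricted isometry constant $\delta_s$ is the smallest $\delta\ge0$ such that
\begin{equation}\label{eq:RIP}
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2
\end{equation}
for all $s$-sparse $u$. For standard $\ell_1$ minimization and $k$-sparse signals, the sharp condition is $\delta_{tk}<\hat\delta(t)$, where
\begin{equation}\label{eq:hat}
\hat\delta(t)=\frac{t}{4-t}\quad(0<t\le4/3),\qquad
\hat\delta(t)=\sqrt{1-1/t}\quad(t\ge4/3).
\end{equation}
This is due to Cai and Zhang \cite{CZ} and Zhang and Li \cite{ZL}, following counterexamples of Davies and Gribonval \cite{DG}.

Let $T$ index the $k$ largest entries of $x$ in magnitude. Let $\Tt_1,\dots,\Tt_m$ be disjoint support estimates with $|\Tt_j|=\rho_jk$ and accuracies $\alpha_j=|\Tt_j\cap T|/|\Tt_j|$. Put $w_i=\omega_j\in[0,1]$ on $\Tt_j$ and $w_i=1$ elsewhere.

\begin{theorem}[Mansour, Y{\i}lmaz \cite{MY}]\label{thm:MY}
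Let $a>1$ with $ak$ an integer and $\rho_j\le a$ for all $j$, and set
\begin{equation}\label{eq:gamma}
\gamma=\sum_{j}\omega_j-(m-1)+\sum_j(1-\omega_j)\sqrt{1+\rho_j-2\alpha_j\rho_j}.
\end{equation}
If
\begin{equation}\label{eq:MY}
\delta_{ak}+\frac{a}{\gamma^2}\,\delta_{(a+1)k}<\frac a{\gamma^2}-1,
\end{equation}
then $\|x^\#-x\|_2\le C_0\epsilon+C_1k^{-1/2}\|x_{T^c}\|_{1,w}$, where $C_0$ and $C_1$ depend on $a$, $\gamma$ and the isometry constants.
\end{theorem}

In terms of a single constant, \eqref{eq:MY} holds when $\delta_{(a+1)k}<(a-\gamma^2)/(a+\gamma^2)$. The proof in \cite{MY} applies the Cauchy--Schwarz inequality to a term with coefficient $\sum_j\omega_j-(m-1)$, so as written it needs $\sum_j\omega_j\ge m-1$. Needell, Saab and Woolf \cite{NSW} proved the statement for all weights, provided $\sum_j(1-\alpha_j)\rho_j\le a$, with $\gamma$ replaced by a constant that can be written as
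\begin{equation}\label{eq:NSW}
\gamma'=\int_0^1\big(|T\,\triangle\,\{i:w_i<\tau\}|/k\big)^{1/2}\,d\tau .
\end{equation}
Chen and Ge \cite{CG} obtained the condition $\delta_{tk}^2<(t-t_0)/(t-t_0+\gamma'^2)$ for $t>t_0$, where $t_0\ge1$ is determined by the estimates.

\subsection{Conditions adapted to a signal model}

Rauhut and Ward \cite{RW} define $\delta_{w,s}$ by requiring \eqref{eq:RIP} only when $\sum_{i\in\supp u}w_i^2\le s$. For weights $w_i\ge1$ and $K\ge2\|w\|_\infty^2$, they prove that $\delta_{w,3K}<1/3$ gives stable and robust recovery on supports with $\sum_{i\in T}w_i^2\le K$. A condition of order $2K$ appears in \cite{HSX}. Bastounis and Hansen \cite{BH} introduced the RIP in levels. For general models, Traonmilin and Gribonval \cite{TG} give a sufficient constant in variational form, and Traonmilin, Gribonval and Vaiter \cite{TGV} use necessary and sufficient RIP conditions to compare regularizers.

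Gaussian matrices can also be analyzed without the RIP. See Mansour and Saab \cite{MS} for one estimate, Flinth \cite{Flinth} for the optimal weights for a fixed signal, and Bah and Ward \cite{BW} for logarithmically growing weights.

\section{Weighted $\ell_1$ minimization under budgeted isometry}\label{sec:main}

\subsection{Symmetric conditions: a motivating obstruction}

It was remarked in \cite{RW} that reliance on the ordinary RIP limits what can be gained from weights. The next proposition makes this precise. It applies to any condition on isometry constants of one or several orders, on restricted orthogonality constants, or on coherence.

\begin{proposition}\label{prop:sym}
Let $\mathcal A$ be a nonempty class of $n\times N$ matrices that is closed under permutations of the columns, and let $|\Tt|\ge n+k$. Suppose that, for some fixed weights $w$, every $A\in\mathcal A$ recovers every $k$-sparse vector supported in $\Tt$. Then every $A\in\mathcal A$ recovers all $k$-sparse vectors by standard $\ell_1$ minimization. In particular, $n\ge\frac15k\log(N/2k)$ if $k$ is even.
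\end{proposition}

The proof is in Appendix \ref{app:sym}. For example, let $N=2^k$ and suppose that an estimate of cardinality $k^2$ contains the whole support. Every symmetric condition then needs on the order of $k^2$ measurements, whatever the weights. This is as many as without the estimate. The condition below holds in this example with $O(k\log k)$ measurements (Theorem \ref{thm:meas}).

\subsection{Stability and robustness conditions}

\begin{defn}
A \emph{budget system} is a nonzero matrix $C\in[0,\infty)^{d\times N}$. Its rows $c^1,\dots,c^d$ are the \emph{cost vectors}, and $\mathcal C$ denotes their convex hull. We set
\[
\size(S)=\max_{l}\sum_{i\in S}c^l_i,\qquad b=\max_i\sum_{l}c^l_i .
\]
The \emph{budgeted isometry constant} $\delta^C_s$ is the smallest $\delta\ge0$ such that \eqref{eq:RIP} holds whenever $\size(\supp u)\le s$.
\end{defn}

A single row of ones gives $\delta_s$, with $b=1$. The single row $(w_i^2)_i$ gives $\delta_{w,s}$, with $b=\|w\|_\infty^2$. Rows $\one_{E_l}/s_l$ and $s=1$ impose the constraints $|S\cap E_l|\le s_l$. Here the sets $E_l$ may be nested or may overlap, and $b=\max_i\sum_{l:\,i\in E_l}1/s_l$.

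Fix weights $w\in[0,\infty)^N$ and an arbitrary set $T$. For $\delta\in(0,1)$ put
\[
q=\frac{2\delta}{1+\delta},\qquad \nu=\frac{1-\delta}{\delta}=\frac{2(1-q)}{q}.
\]
For $c\in\mathcal C$ and $\mu\ge0$ define
\begin{equation}\label{eq:Phi}
\Phi_\delta(c,\mu)=q\sum_{i\in T}\Big[c_i+\mu w_i\sqrt{c_i}+\frac{(\mu w_i-\nu\sqrt{c_i})_+^2}{2\nu}\Big]
+q\sum_{i\notin T}\big(c_i-\mu w_i\sqrt{c_i}\big)_+ .
\end{equation}
The \emph{critical order} is
\begin{equation}\label{eq:crit}
s^*(\delta)=\max_{c\in\mathcal C}\ \min_{\mu\ge0}\ \Phi_\delta(c,\mu).
\end{equation}
The minimum is attained because $\Phi_\delta(c,\cdot)$ is nonnegative and piecewise quadratic. It is upper semicontinuous in $c$, so the maximum is attained too.

\begin{theorem}\label{thm:main}
Let $C$ be a budget system, and let $w$, $T$ and $\delta\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that $s>s^*(\delta)$ and $\delta_0:=\delta^C_{s+2b}<\delta$. Then for every $x\in\R^N$ and $\|e\|_2\le\epsilon$, every solution of \eqref{eq:P} satisfies
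\begin{equation}\label{eq:err}
\|x^\#-x\|_2\le\frac{4}{\delta-\delta_0}\,\epsilon+\frac{2\Lambda}{\sqrt{\delta-\delta_0}}\,\|x_{T^c}\|_{1,w},
\end{equation}
where
\[
\Lambda=\sup_{c\in\mathcal C}\ \inf\Big\{\frac{\mu}{\sqrt{s-\Phi_\delta(c,\mu)}}:\ \mu\ge0,\ \Phi_\delta(c,\mu)<s\Big\}<\infty .
\]
For the ordinary RIP and integer $s$, the same holds with $\delta_0=\delta_{s+1}$.
\item[(ii)] Suppose that $0<s\le s^*(\delta)-b/4$. Then there are an $(N-1)\times N$ matrix with $\delta^C_s\le\delta$ and a vector with support $T$ that is not recovered.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{rem}\label{rem:gap}
The function $s^*$ is upper semicontinuous, so $s>s^*(\delta)$ remains true after a small increase of $\delta$. Hence the hypothesis $\delta^C_s\le\delta$ guarantees recovery for $s>s^*(\delta)+2b$ and does not for $0<s\le s^*(\delta)-b/4$. The undecided interval has length $9b/4$, regardless of $N$, of the weights and of the number of estimates. The theorem is therefore sharp when a single coordinate uses a small fraction of the budgets.
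\end{rem}

\begin{rem}
Suppose that there is one cost vector, equal to $c_j$ on the $j$th set of a partition, and that this set has accuracy $\alpha_j>0$. After absorbing $\mu$ into the weights, \eqref{eq:Phi} splits into one convex function of $\omega_j$ for each set. Differentiating shows that, among weights constant on these sets, $s^*(\delta)$ is minimized by
\[
\omega_j=0\quad(\alpha_j\ge\tfrac12),\qquad
\omega_j=\sqrt{c_j}\,\min\Big\{1,\ \nu\,\frac{1-\alpha_j}{\alpha_j}\Big\}\quad(\alpha_j<\tfrac12).
\]
In contrast, $\gamma$ and $\gamma'$ are always minimized by weights in $\{0,1\}$ \cite{MY,NSW}.
\end{rem}

\subsection{Comparison with earlier conditions}

The following two consequences are proved in Appendix \ref{app:cor}. The first concerns unit costs.

\begin{corollary}\label{cor:MY}
In the setting of Theorem \ref{thm:MY}, let $k\ge2$, $\sum_j\omega_j\ge m-1$ and $0<\gamma^2<a$. Then an error bound of the form stated there holds under the condition
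\begin{equation}\label{eq:new}
\delta_{(a+1)k}<\frac{a}{a+\gamma^2}.
\end{equation}
Every matrix satisfying \eqref{eq:MY} satisfies \eqref{eq:new} after multiplication by a scalar. Both statements also hold with $\gamma'$ in place of $\gamma$, for all weights in $[0,1]$, when $\sum_j(1-\alpha_j)\rho_j\le a$.
\end{corollary}

Note that \eqref{eq:MY} already forces $\gamma^2<a$, and that scaling $A$, $y$ and $\epsilon$ together does not change \eqref{eq:P}.

\begin{rem}
Condition \eqref{eq:new} is only a convenient simplification. Suppose that some condition $\delta_s\le\delta$, with $s$ a positive integer, guarantees recovery on $T$ for all matrices. Then $s+1>s^*(\delta)$ by part (ii), so part (i) applies whenever $\delta_{s+2}\le\delta$. Thus Theorem \ref{thm:main} contains every valid condition of this form, up to two units in the order.

It can also be strictly better. For one estimate with $\rho=1$, $\alpha=1/2$ and $\omega=0$, the condition of \cite{CG} is $\delta_{2k}<1/\sqrt2$. Here $\Phi_\delta(\one,1)/k=q+1/(2-2\delta^2)$ for $\delta\ge1/2$, which equals $2$ at $\delta=3/4$. So any fixed bound on $\delta_{2k}$ below $3/4$ suffices for large $k$.
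\end{rem}

The second consequence extends \eqref{eq:hat} to the weighted RIP.

\begin{corollary}\label{cor:RW}
Let $w\neq0$, $t,K>0$ and $b=\|w\|_\infty^2$. If $\delta_0:=\delta_{w,tK+2b}<\hat\delta(t)$, then
\[
\|x^\#-x\|_2\le C_0\epsilon+C_1K^{-1/2}\|x_{T^c}\|_{1,w}
\]
for all $T$ with $\sum_{i\in T}w_i^2\le K$, where $C_0$ and $C_1$ depend only on $t$ and $\delta_0$. Conversely, suppose that $\sum_{i\in T}w_i^2=K$, $tK>b/4$ and
$\sum_{i\notin T}w_i^2\ge K\max\{1,\hat\delta(t)/(1-\hat\delta(t))\}$. Then $\delta_{w,tK-b/4}\le\hat\delta(t)$ does not guarantee recovery on $T$.
\end{corollary}

In particular, taking $t=2$ improves the condition $\delta_{w,3K}<1/3$ of \cite{RW} to $\delta_{w,3K}<1/\sqrt2$. As $b/K\to0$, the admissible constant tends to the optimal value $\sqrt{2/3}$.

\section{Numbers of measurements and of weights}\label{sec:meas}

Partition $\{1,\dots,N\}$ into $m$ blocks $E_j$ of cardinalities $N_j$. The blocks are the support estimates together with the complement of their union. Given integers $1\le k_j\le N_j$, let
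\[
\mathcal T=\{T:\ |T\cap E_j|\le k_j\text{ for all }j\},\qquad H=\sum_jk_j\log\frac{\ee N_j}{k_j}.
\]
By a Gaussian matrix we mean one with independent $\mathcal N(0,1/n)$ entries. The two theorems of this section are proved in Appendix \ref{app:meas}.

\subsection{Recovery with many weighting sets}

\begin{theorem}\label{thm:meas}
\begin{enumerate}
\item[(i)] For every integer $L\ge1$ there are weights with at most $L$ distinct values, and a number $K$ with $H\le K\le(\log\ee N)^{1/L}H$, such that the following holds. If $A$ is Gaussian and $n\ge2000K$, then with probability at least $1-2\ee^{-n/400}$,
\[
\|x^\#-x\|_2\le40\,\epsilon+10K^{-1/2}\min_{T\in\mathcal T}\|x_{T^c}\|_{1,w}
\]
for all $x$ and all $\|e\|_2\le\epsilon$.
\item[(ii)] Suppose that $2\le k_j\le N_j/2$ for all $j$. If an $n\times N$ matrix recovers, with some weights, every vector whose support is in $\mathcal T$, then $n\ge H/40$.
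\end{enumerate}
\end{theorem}

With $L=\lceil\log\log\ee N\rceil$ we have $K\le\ee H$. So the hypothesis of Theorem \ref{thm:main} holds with the optimal order of measurements, and the constants do not depend on $m$. Taking $w_i^2$ logarithmic in order to reduce the number of Gaussian measurements is an idea of Bah and Ward \cite{BW}. Here the bound follows from a deterministic condition on $A$.

\begin{rem}
If only $k=\sum_jk_j$ is known, one may take $w_i^2=\max\{1,\log(\ee mN_j/k)\}$ on $E_j$. The proof of (i) then gives the same conclusion with some $K\le H+k\log m$.
\end{rem}

\subsection{The cost of using few weights}

A motivation of \cite{MY} was that several weights should perform better than two. The next result shows that every additional weight helps, and that the exponent $1/L$ above is exact.

\begin{theorem}\label{thm:few}
There are absolute constants $\kappa,Q_0>0$ with the following property. For all integers $Q\ge Q_0$ and $m\ge2$ there are $N$, a partition into $m$ blocks and numbers $k_j$, with
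\[
\tfrac12Q^{m-1}\le\log\ee N\le3Q^{m-1},
\]
such that the following holds. Fix any weights with at most $L<m$ distinct values, and let $A$ be Gaussian with
\[
n\le\kappa\,(1-L/m)\,QH .
\]
Then, with probability at least $1-mN^{-1/6}$, some vector with support in $\mathcal T$ is not recovered.
\end{theorem}

The weights need not be constant on the blocks. Taking $m=L+1$ and $Q\to\infty$ gives a loss of order $(\log N)^{1/L}$ for each fixed $L$. In particular, one weighting set and its complement can lose a factor of order $\sqrt{\log N}$. Taking $Q$ large and fixed and $m\to\infty$ shows that on the order of $\log\log N$ distinct weights are necessary, in the worst case, to reach $n=O(H)$.

\section{Conclusion}

We replaced the ordinary RIP in the recovery theorem for multiple weighting sets by near-isometry on the supports allowed by a system of linear budgets, and we determined the required order up to $9b/4$. The new hypothesis can hold with the optimal order of measurements in cases where no symmetric hypothesis can. We also determined how the worst-case number of Gaussian measurements depends on the number of distinct weights. The sharp condition remains open for families of supports that can only be described by budgets with $b$ comparable to $s$.

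\appendix

\section{Proof of Proposition \ref{prop:sym}}\label{app:sym}

Suppose that, for some $A\in\mathcal A$, a $k$-sparse vector $x$ with support $T$ is not the unique $\ell_1$ minimizer. The set of minimizers is a polytope, and it has an extreme point $u\ne x$. The columns of $A$ indexed by $\supp u$ are linearly independent, since otherwise $u$ could be moved in two opposite directions within the set of minimizers. So $V=T\cup\supp u$ has at most $n+k$ elements. The vector $h=u-x$ is a nonzero element of $\ker A$ supported in $V$, and $\|u\|_1\le\|x\|_1$ gives $\|h_{T^c}\|_1\le\|h_T\|_1$.

Choose a uniformly random injection of $V$ into $\Tt$ and extend it to a permutation. Let $A'$, $h'$ and $T'$ be the correspondingly permuted matrix, vector and set. Then $A'\in\mathcal A$ and $A'h'=0$. If $\bar w$ is the average weight on $\Tt$, then
\[
\E\big(\|h'_{T'}\|_{1,w}-\|h'_{T'^c}\|_{1,w}\big)=\bar w\,\big(\|h_T\|_1-\|h_{T^c}\|_1\big)\ge0 .
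\]
So for some permutation, $-h'_{T'^c}$ is a different vector with the same measurements as $h'_{T'}$ and with no larger weighted norm. This contradicts the hypothesis.

The last assertion follows from a result of Foucart, Pajor, Rauhut and Ullrich \cite{FPRU}: if $\ell_1$ minimization recovers all $2r$-sparse vectors, then $n\ge r\log(N/4r)/\log9$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Writing the error as an average of sparse vectors with a common head is the method of Cai and Zhang \cite{CZ}, carried over to general models in \cite{TG}. Here the head is itself random. This turns the resulting inequality into a convex one, to which duality applies. Counterexamples that are multiples of a projection with a one-dimensional kernel go back to Davies and Gribonval \cite{DG}.

\subsection{Three lemmas}

The first lemma is the rounding argument of Beck and Fiala \cite{BF} and Karp et al.\ \cite{Karp}, in a form that preserves expectations (see also \cite{Bansal}).

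\begin{lemma}\label{lem:round}
For every $p\in[0,1]^N$ there is a random set $S$ with $\E\one_S=p$ and $C\one_S\le Cp+b\one$ almost surely.
\end{lemma}

\begin{proof}
We modify $p$ in steps. Let $F$ be the set of coordinates currently in $(0,1)$, and suppose that $F\neq\emptyset$. Call row $l$ heavy if $\sum_{i\in F}c_i^l>b$. Since $\sum_l\sum_{i\in F}c^l_i\le b|F|$, fewer than $|F|$ rows are heavy. So some $v\ne0$ supported in $F$ is orthogonal to all heavy rows. The line through the current point in direction $v$ meets $[0,1]^N$ in a segment. Move to one of its two endpoints, with probabilities chosen so that the expected move is zero.

Each step shrinks $F$, so the process ends at a vector $\one_S$ with mean $p$. The inner product with $c^l$ does not change while row $l$ is heavy. From the first time it is not heavy, only coordinates of the current set $F$ move, so the inner product increases by at most $\sum_{i\in F}c^l_i\le b$.
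\end{proof}

The second lemma contains everything we use about $A$. It does not involve the weights.

\begin{lemma}\label{lem:env}
Let $s>0$ and $\delta_0=\delta^C_{s+2b}<\delta<1$. Put $\Delta=\delta-\delta_0$, $\delta_1=(\delta_0+\delta)/2$ and $\theta=\delta_1/(1+\delta_1)$. For every $h\in\R^N$ there are $z\ge|h|$, $\ell\ge0$ and $c\in\mathcal C$ such that
\begin{equation}\label{eq:env}
\ell^2s+\sum_i(z_i^2-\ell^2c_i)_+\le2\theta\langle z,|h|\rangle+\frac{\|Ah\|_2^2}{\Delta}.
\end{equation}
For the ordinary RIP and integer $s$, the same holds with $\delta_0=\delta_{s+1}$.
\end{lemma}

\begin{proof}
Let $I=\supp h$ and $\mathcal P=\{\pi\in[0,1]^N:C\pi\le s\one\}$. Define
\[
f(t)=\begin{cases}\theta^2/t,&0\le t\le\theta,\\ 2\theta-t,&t\ge\theta,\end{cases}
\qquad G(\pi)=\sum_{i\in I}h_i^2f(\pi_i),
\]
with $f(0)=+\infty$. We first show that
\begin{equation}\label{eq:G}
G(\pi)\ge-\|Ah\|_2^2/\Delta\qquad\text{for all }\pi\in\mathcal P.
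\end{equation}
We may assume that $\pi_i>0$ on $I$.

\emph{Step 1: two roundings.} Apply Lemma \ref{lem:round} to $p_i=(\pi_i-\theta)_+/(1-\theta)$ to get a random set $R$. Put
\[
\pi^R_i=\min\{\pi_i,\theta\}+(1-\theta)(\one_R)_i .
\]
Almost surely $\pi_i>\theta$ on $R$, so $\pi^R_i=1$ on $R$. Since $\pi^R-\pi=(1-\theta)(\one_R-p)$, we have $C\pi^R\le(s+(1-\theta)b)\one$. Given $R$, apply Lemma \ref{lem:round} to $\pi^R$. This gives a random set $S\supseteq R$ with
\[
\size(S)\le s+(2-\theta)b<s+2b .
\]
For unit costs and integer $s$ this means $|S|\le s+1$. We use \eqref{eq:RIP} only for vectors supported in $S$, which explains the last sentence of the lemma.

\emph{Step 2: the isometry property.} Fix $R$. Let $v_i=h_i/\pi_i^R$ on $S\cap I$ and $v_i=0$ elsewhere. Taking expectations over $S$, we have
\[
\E v=h,\qquad \E\|v\|_2^2=X^2:=\sum_{i\in I}h_i^2/\pi^R_i .
\]
Both $h_R$ and $v$ are supported in $S$, and $\langle h_R,v\rangle=\|h_R\|_2^2$. The Gram matrix of the columns in $S$ is within $\delta_0$ of the identity in operator norm, so
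\[
\langle Ah_R,Av\rangle\ge\|h_R\|_2^2-\delta_0\|h_R\|_2\|v\|_2 .
\]
Take expectations and use $\langle Ah_R,Ah\rangle\le\sqrt{1+\delta_0}\,\|h_R\|_2\|Ah\|_2$. This gives
\[
\|h_R\|_2\le\delta_0X+\sqrt{1+\delta_0}\,\|Ah\|_2,
\]
which is also true when $h_R=0$. By the Cauchy--Schwarz inequality,
\[
\|h_R\|_2^2\le\delta_1^2X^2+\frac{\delta_1^2(1+\delta_0)}{\delta_1^2-\delta_0^2}\|Ah\|_2^2 .
\]
Multiply by $(1-\theta)^2=\theta^2/\delta_1^2$. Since $\delta_1^2-\delta_0^2\ge\delta_1\Delta/2$, $\theta(1+\delta_0)\le\delta_1$ and $2\theta\le1$, we obtain
\begin{equation}\label{eq:R}
\theta^2X^2-(1-\theta)^2\|h_R\|_2^2\ge-\|Ah\|_2^2/\Delta .
\end{equation}

\emph{Step 3: averaging over $R$.} If $\pi_i\le\theta$, the coefficient of $h_i^2$ on the left of \eqref{eq:R} is $\theta^2/\pi_i$. If $\pi_i>\theta$, it is $2\theta-1$ with probability $p_i$ and $\theta$ otherwise, so its mean is $\theta-(1-\theta)p_i=2\theta-\pi_i$. In both cases the mean is $f(\pi_i)$. This proves \eqref{eq:G}.

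\emph{Step 4: duality.} The function $G$ is lower semicontinuous on the compact convex set $\mathcal P$, and it is finite somewhere because $s>0$. Let $\pi^*$ be a minimizer. It is positive on $I$. The function $f$ is continuously differentiable on $(0,\infty)$, and with $\zeta(t)=\max\{1,\theta/t\}$ we have
\[
f(t)=2\theta\zeta(t)-t\zeta(t)^2,\qquad f'(t)=-\zeta(t)^2 .
\]
Set $z_i=\zeta(\pi_i^*)|h_i|$ on $I$ and $z_i=0$ elsewhere, so that $z\ge|h|$. The first-order optimality condition says that $\pi^*$ maximizes $\sum_i\pi_iz_i^2$ over $\mathcal P$. Hence, by \eqref{eq:G},
\[
\max_{\pi\in\mathcal P}\sum_i\pi_iz_i^2=2\theta\langle z,|h|\rangle-G(\pi^*)\le2\theta\langle z,|h|\rangle+\|Ah\|_2^2/\Delta .
\]
By linear programming duality, the left side equals
$s\|\eta\|_1+\sum_i\big(z_i^2-(C^{\top}\eta)_i\big)_+$ for some $\eta\in[0,\infty)^d$. Put $\ell^2=\|\eta\|_1$ and write $C^\top\eta=\ell^2c$ with $c\in\mathcal C$. This is \eqref{eq:env}.
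\end{proof}

\begin{lemma}\label{lem:scalar}
For real numbers $0\le g\le z$ and $r,u\ge0$,
\begin{align}
zg+ug-\frac{(z^2-r^2)_+}{q}&\le r^2+ur+\frac{(u-\nu r)_+^2}{2\nu},\label{eq:plus}\\
zg-ug-\frac{(z^2-r^2)_+}{q}&\le(r^2-ur)_+ .\label{eq:minus}
\end{align}
Equality holds in \eqref{eq:plus} for $g=z=\max\{r,u/\nu\}$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:plus} is largest for $g=z$, and it is then increasing in $z$ on $[0,r]$. For $g=z=r+t$ with $t\ge0$, it equals $r^2+ur+(u-\nu r)t-\nu t^2/2$, because $1/q-1=\nu/2$. The maximum is at $t=(u-\nu r)_+/\nu$, which gives \eqref{eq:plus} and its equality case.

The left side of \eqref{eq:minus} is affine in $g$ and nonpositive at $g=0$, so it suffices to take $g=z$. For $z\le r$ it equals $z(z-u)\le r(r-u)_+$. For $z\ge r$ it is at most $r^2-uz\le r^2-ur$, because $q\le1$.
\end{proof}

\subsection{Sufficiency}

The relatively open sets $\{c\in\mathcal C:\Phi_\delta(c,\mu)<(s+s^*(\delta))/2\}$, $\mu\ge0$, cover $\mathcal C$. A finite subcover shows that $\Lambda<\infty$.

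Let $h=x^\#-x$ and $\sigma=\|x_{T^c}\|_{1,w}$. Both $x$ and $x^\#$ are feasible, and $\|x+h\|_{1,w}\le\|x\|_{1,w}$. By the triangle inequality,
\begin{equation}\label{eq:cone}
\|Ah\|_2\le2\epsilon,\qquad \|h_{T^c}\|_{1,w}\le\|h_T\|_{1,w}+2\sigma .
\end{equation}
Take $z$, $\ell$ and $c$ from Lemma \ref{lem:env}, and any $\mu\ge0$ with $\Phi:=\Phi_\delta(c,\mu)<s$. Apply Lemma \ref{lem:scalar} with $g=|h_i|$, $z=z_i$, $r=\ell\sqrt{c_i}$ and $u=\ell\mu w_i$, using \eqref{eq:plus} on $T$ and \eqref{eq:minus} on $T^c$. Summing and using \eqref{eq:cone} gives
\[
q\langle z,|h|\rangle\le\sum_i(z_i^2-\ell^2c_i)_++\ell^2\Phi+2q\ell\mu\sigma .
\]
Combining this with \eqref{eq:env} and $q\le1$, we get
\[
(q-2\theta)\langle z,|h|\rangle\le\frac{4\epsilon^2}{\Delta}-\ell^2(s-\Phi)+2\ell\mu\sigma
\le\frac{4\epsilon^2}{\Delta}+\frac{\mu^2\sigma^2}{s-\Phi}.
\]
Now $\langle z,|h|\rangle\ge\|h\|_2^2$ and $q-2\theta=\Delta/((1+\delta)(1+\delta_1))\ge\Delta/4$. Therefore
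\[
\|h\|_2\le\frac{4\epsilon}{\Delta}+\frac{2\mu\sigma}{\sqrt{\Delta(s-\Phi)}} .
\]
Taking the infimum over $\mu$ proves (i).

\subsection{Necessity}

Let $c$ and $\mu$ attain the maximum and the minimum in \eqref{eq:crit}. For $i\in T$ put $g_i=z_i=\max\{\sqrt{c_i},\mu w_i/\nu\}$. For $i\notin T$ put $z_i=\sqrt{c_i}$, and let $g_i$ be a maximizer of $t(\sqrt{c_i}-\mu w_i)$ over $t\in[0,\sqrt{c_i}]$. This maximizer is an endpoint, except that it is arbitrary at the tied indices, where $\mu w_i=\sqrt{c_i}$.

The subgradients of the convex function $\Phi_\delta(c,\cdot)/q$ at $\mu$ are exactly the numbers
\[
D=\|g_T\|_{1,w}-\|g_{T^c}\|_{1,w}
\]
obtained from these choices. Since $\mu$ is a minimizer on $[0,\infty)$, we can choose $g$ with $D\ge0$ and $\mu D=0$. By redistributing among the tied indices without changing $D$, we can also arrange that $0<g_i<z_i$ for at most one index. For that index, $g_i(z_i-g_i)\le c_i/4\le b/4$. Thus $\langle z,g\rangle\le\|g\|_2^2+b/4$.

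With $r=\sqrt{c_i}$ and $u=\mu w_i$, equality holds in \eqref{eq:plus} for $i\in T$ and in \eqref{eq:minus} for $i\notin T$. Summing and using $\mu D=0$ gives $q\langle z,g\rangle=s^*(\delta)+\sum_{i\in T}(g_i^2-c_i)$. Hence
\[
q\|g\|_2^2\ge s+\sum_{i\in T}(g_i^2-c_i).
\]
We have $g_i^2\ge c_i$ on $T$ and $g_i^2\le c_i$ on $T^c$. In particular $g\neq0$. If $\size(S)\le s$, then $\sum_{i\in S}c_i\le s$, and so
\begin{equation}\label{eq:spread}
\|g_S\|_2^2\le s+\sum_{i\in T}(g_i^2-c_i)\le q\|g\|_2^2 .
\end{equation}

Let the rows of $A$ be an orthonormal basis of $g^\perp$, multiplied by $\sqrt{1+\delta}$. Then
\[
\|Au\|_2^2=(1+\delta)\big(\|u\|_2^2-\langle u,g\rangle^2/\|g\|_2^2\big).
\]
By \eqref{eq:spread} and $(1+\delta)(1-q)=1-\delta$, we have $\delta^C_s\le\delta$. The vector $x=g_T+\one_T$ has support $T$. The vector $x-g$ has the same measurements, and $\|x-g\|_{1,w}=\|x\|_{1,w}-D\le\|x\|_{1,w}$. So $x$ is not recovered, which proves (ii). \qed

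\section{Proofs of Corollaries \ref{cor:MY} and \ref{cor:RW}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:MY}]
Let $W(h)=\sum_{i\in T}w_i|h_i|+\sum_{i\notin T}(1-w_i)|h_i|$. Comparing coefficients gives the two decompositions used in \cite{MY} and \cite{NSW}:
\[
W(h)=\Big(\sum_j\omega_j-m+1\Big)\|h_T\|_1+\sum_j(1-\omega_j)\|h_{T\triangle\Tt_j}\|_1
=\int_0^1\|h_{T\triangle\{i:\,w_i<\tau\}}\|_1\,d\tau .
\]
Under the stated assumptions, the first decomposition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:W}
W(h)\le\gamma\sqrt k\max_{|U|\le ak}\|h_{T\cup U}\|_2 .
\end{equation}
The second gives \eqref{eq:W} with $\gamma'$. The rest of the proof uses only \eqref{eq:W}.

Take $\delta=a/(a+\gamma^2)$, so that $q/(1-q)=2a/\gamma^2$ and $q>2/3$. Let $z_i=\max\{1,w_i/\nu\}$ on $T$ and $z_i=1$ elsewhere, and put $Y=(\|z_T\|_2^2+ak)^{1/2}$. By the equality case of \eqref{eq:plus} and by \eqref{eq:W},
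\begin{align*}
\Phi_\delta(\one,1)&=k-(1-q)\|z_T\|_2^2+qW(z)
\le k+(1-q)ak-(1-q)Y^2+q\gamma\sqrt k\,Y\\
&\le k+(1-q)ak+\frac{q^2\gamma^2k}{4(1-q)}=(a+1)k-\frac{qak}2 .
\end{align*}
Let $s=(a+1)k-1$. Since $ak\ge k+1\ge3$, we have $s-\Phi_\delta(\one,1)\ge(q/2-1/3)ak>0$. Theorem \ref{thm:main}(i) applies with $\delta_0=\delta_{(a+1)k}$ and $\Lambda\le((q/2-1/3)ak)^{-1/2}$.

Now assume \eqref{eq:MY}, and put $\lambda_-=1-\delta_{(a+1)k}$ and $\lambda_+=2(1+\delta_{ak})$. Then $\lambda_->0$ and $\lambda_+/\lambda_-<2a/\gamma^2$. An $(a+1)k$-sparse vector $u$ is a sum of two disjointly supported $ak$-sparse vectors, so $\lambda_-\|u\|_2^2\le\|Au\|_2^2\le\lambda_+\|u\|_2^2$. The isometry constant of order $(a+1)k$ of $\sqrt{2/(\lambda_++\lambda_-)}\,A$ is therefore at most
\[
\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}<\frac{2a-\gamma^2}{2a+\gamma^2}<\frac a{a+\gamma^2}.\qedhere
\]
\end{proof}

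\begin{proof}[Proof of Corollary \ref{cor:RW}]
Take the single cost vector $c_i=w_i^2$. For $\mu=1$ the second sum in \eqref{eq:Phi} vanishes, and
\begin{equation}\label{eq:tau}
\Phi_\delta(c,1)=\tau(\delta)\sum_{i\in T}w_i^2,\qquad
\tau(\delta)=q\Big(2+\frac{(1-\nu)_+^2}{2\nu}\Big)=
\begin{cases}4\delta/(1+\delta),&\delta\le1/2,\\ 1/(1-\delta^2),&\delta\ge1/2.\end{cases}
\end{equation}
The function $\tau$ is the inverse of $\hat\delta$. Apply Theorem \ref{thm:main}(i) with $s=tK$ and $\delta=(\delta_0+\hat\delta(t))/2$. Then $\Lambda\le((t-\tau(\delta))K)^{-1/2}$, which gives the error bound.

For the converse take $\delta=\hat\delta(t)$. At $\mu=1$, the right derivative of $\Phi_\delta(c,\cdot)/q$ is $K\max\{1,1/\nu\}>0$, and the left derivative is $K\max\{1,1/\nu\}-\sum_{i\notin T}w_i^2\le0$. So $\mu=1$ is a minimizer, $s^*(\delta)=tK$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

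\section{Proofs of Theorems \ref{thm:meas} and \ref{thm:few}}\label{app:meas}

We use two standard facts about an $n\times p$ matrix $\Gamma$ with independent standard normal entries. Let $t\ge0$.
\begin{enumerate}
\item[(G1)] Each of the inequalities
\[
\max_{\|u\|_2=1}\|\Gamma u\|_2\le\sqrt n+\sqrt p+t,\qquad
\min_{\|u\|_2=1}\|\Gamma u\|_2\ge\sqrt n-\sqrt p-t
\]
fails with probability at most $\ee^{-t^2/2}$ \cite{DS}.
\item[(G2)] Let $U$ be a finite set of unit vectors in $\R^p$ and let $\xi$ be a standard normal vector. With probability at least $1-\ee^{-t^2/2}$,
\[
\min_{\|v\|_2=1}\max_{u\in U}\langle u,\Gamma^\top v\rangle\ge\E\max_{u\in U}\langle u,\xi\rangle-\sqrt n-t .
\]
This is Gordon's min--max inequality \cite{Gordon} combined with Gaussian concentration.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:meas}]
(i) Put $\lambda=\log\ee N$. For each $j$, let $\lambda_j$ be the smallest of $\lambda^{1/L},\lambda^{2/L},\dots,\lambda$ that is at least $\log(\ee N_j/k_j)$. Set $c_i=w_i^2=\lambda_j$ on $E_j$, and $K=\sum_jk_j\lambda_j$. Then
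\[
H\le K\le\lambda^{1/L}H,\qquad b\le K,\qquad c_i\ge1,\qquad \sum_i\ee^{-c_i}\le\sum_jk_j\le K .
\]
A set with $\size(S)\le4K$ has at most $4K$ elements, and the number of such sets is at most
\[
\sum_S\ee^{4K-\size(S)}=\ee^{4K}\prod_i(1+\ee^{-c_i})\le\ee^{5K}.
\]
Apply (G1) with $t=\sqrt n/10$ to each of them. Outside an event of probability at most $2\ee^{5K-n/200}\le2\ee^{-n/400}$, all the corresponding submatrices of $A$ have singular values in $[0.8,1.2]$. Hence $\delta^C_{4K}\le1/2$.

Now use Theorem \ref{thm:main}(i) with $s=2K$ and $\delta=3/5$, so that $\delta-\delta_0\ge1/10$. For every $T\in\mathcal T$, \eqref{eq:tau} gives $s-\Phi_\delta(c,1)\ge7K/16$. The two constants in \eqref{eq:err} are thus at most $40$ and $10K^{-1/2}$.

(ii) We adapt the volumetric argument of \cite{FPRU}. Recovery on $\mathcal T$ is equivalent to $\|h_T\|_{1,w}<\|h_{T^c}\|_{1,w}$ for all $T\in\mathcal T$ and all unit vectors $h\in\ker A$. By compactness this survives a small change of the weights, so we may assume that they are positive.

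Inside $E_j$ choose $r_j=\lfloor k_j/2\rfloor$ disjoint groups, each of cardinality $\lfloor N_j/r_j\rfloor\ge4$. Let $M_1,\dots,M_P$ be the cardinalities of all the groups, and put $H'=\sum_l\log M_l$. Since $r_j\ge k_j/3$ and $\lfloor N_j/r_j\rfloor^2\ge(2N_j/k_j-1)^2\ge\ee N_j/k_j$, we have $H'\ge H/6$.

Consider the vectors obtained by picking one index $i$ in each group $l$ and giving it the value $(\log M_l)/w_i$. There are $\ee^{H'}$ of them, each of weighted norm $H'$. Two that differ exactly on a set $\mathcal D$ of groups are at distance $2\sum_{l\in\mathcal D}\log M_l$. So at most $2^P\ee^{H'/4}\le\ee^{3H'/4}$ of them lie within distance $H'/2$ of a given one. A greedy choice gives at least $\ee^{H'/4}$ vectors with pairwise distances greater than $H'/2$.

These vectors and their differences have supports in $\mathcal T$. Their norms are therefore preserved in the quotient of $(\R^N,\|\cdot\|_{1,w})$ by $\ker A$, which has dimension at most $n$. In the quotient, the balls of radius $H'/4$ around them are disjoint and lie in a ball of radius $5H'/4$. Comparing volumes gives $\ee^{H'/4}\le5^n$, so $n\ge H/(24\log5)\ge H/40$.
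\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Let $\kappa_0\in(0,1]$ be an absolute constant such that the expected maximum of $2^t$ independent standard normal variables is at least $\kappa_0\sqrt t$ for all integers $t\ge1$. Take $Q_0=128/\kappa_0^2$ and $\kappa=\kappa_0^2/128$. Put $J=m-1$ and $r=mQ^{J+1}$. Index the blocks by $j=0,\dots,J$, and set
\[
k_j=Q^{J-j},\qquad N_0=2k_0,\qquad N_j=2r\,2^{Q^j}\quad(j\ge1).
\]
For $j\ge1$,
\[
\log(\ee N_j/k_j)=\log(2\ee m)+(j+1)\log Q+Q^j\log2\le2m+2Q^j .
\]
Since $\sum_{j\ge1}k_j\le Q^J$, this gives $H\le4mQ^J$. Also $2^{Q^J}\le N\le2m^2Q^{J+1}2^{Q^J}$, so $Q^J/2\le\log\ee N\le3Q^J$. The assumption on $n$ implies
\begin{equation}\label{eq:n}
n\le\frac{\kappa_0^2}{32}(m-L)Q^{J+1}\le r .
\end{equation}

Let $\mu_j$ be the $(N_j/2)$th smallest weight in $E_j$. If $\mu_j=0$ for some $j\ge1$, then more than $n$ coordinates have weight zero. They support a nonzero vector of $\ker A$, and no vector is recovered. So assume that $\mu_j>0$ for $j\ge1$. Form $T\in\mathcal T$ by taking from each $E_j$ exactly $k_j$ indices of weight at least $\mu_j$. Then $Q^J\le|T|\le2Q^J$ and $w_T\neq0$.

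Write $\Gamma=\sqrt n\,A$. If $\one_T$ is recovered, the optimality conditions give $v\in\R^n$ with
\[
(\Gamma^\top v)_i=w_i\quad(i\in T),\qquad |\Gamma^\top v|\le w .
\]
In particular $v\ne0$. We show that this is impossible outside $m$ exceptional events, which do not depend on $v$.

First, by (G1) with $t=\sqrt{|T|}$, outside an event of probability at most $\ee^{-Q^J/2}$ we have
\begin{equation}\label{eq:up}
\sum_jk_j\mu_j^2\le\|w_T\|_2^2\le\big(\sqrt n+2\sqrt{|T|}\big)^2\|v\|_2^2\le(2n+16Q^J)\|v\|_2^2 .
\end{equation}
Next fix $j\ge1$. Split $N_j/2$ indices of $E_j$ with weights at most $\mu_j$ into $r$ groups of cardinality $2^{Q^j}$. Let $U$ consist of the vectors $r^{-1/2}\one_S$, where $S$ contains one index from each group. Then $\langle u,\Gamma^\top v\rangle\le\sqrt r\,\mu_j$ for $u\in U$, while $\E\max_{u\in U}\langle u,\xi\rangle\ge\kappa_0\sqrt{rQ^j}$. By (G2) with $t=\sqrt r$, outside an event of probability at most $\ee^{-r/2}$ we have
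\begin{equation}\label{eq:low}
\mu_j\ge(\kappa_0Q^{j/2}-2)\|v\|_2\ge\tfrac12\kappa_0Q^{j/2}\|v\|_2 .
\end{equation}

The $m$ numbers $\mu_j$ take at most $L$ values. So at least $m-L$ indices $j$ satisfy $\mu_j=\mu_{j'}$ for some $j'>j$. For each of them, \eqref{eq:low} applied to $j'$ gives $k_j\mu_j^2\ge\frac14\kappa_0^2Q^{J+1}\|v\|_2^2$. By \eqref{eq:up},
\[
\tfrac14\kappa_0^2(m-L)Q^{J+1}\le2n+16Q^J .
\]
Since $Q\ge Q_0$, it follows that $n\ge\kappa_0^2(m-L)Q^{J+1}/16$, which contradicts \eqref{eq:n}. The exceptional events have total probability at most $m\ee^{-Q^J/2}\le mN^{-1/6}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} B. Bah and R. Ward, ``The sample complexity of weighted sparse approximation,'' arXiv:1507.06736.

\bibitem{Bansal} N. Bansal, ``On a generalization of iterated and randomized rounding,'' \emph{Proc. STOC}, 2019.

\bibitem{BH} A. Bastounis and A. C. Hansen, ``On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels,'' \emph{SIAM J. Imaging Sci.} 10, 2017.

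\bibitem{BF} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.} 3, 1981.

\bibitem{CZ} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.} 59, 2006.

\bibitem{CG} W. Chen and H. Ge, ``Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information,'' arXiv:1706.09615.

\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.

\bibitem{DG} M. E. Davies and R. Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory} 55, 2009.

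\bibitem{Donoho} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory} 52, 2006.

\bibitem{Flinth} A. Flinth, ``Optimal choice of weights for sparse recovery with prior information,'' arXiv:1506.09054.

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity} 26, 2010.

\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inf. Theory} 58, 2012.

\bibitem{GCN1} H. Ge, W. Chen and M. K. Ng, ``On recovery of sparse signals with prior support information via weighted $\ell_p$-minimization,'' \emph{IEEE Trans. Inf. Theory} 67, 2021.

\bibitem{GCN2} H. Ge, W. Chen and M. K. Ng, ``Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization,'' \emph{CSIAM Trans. Appl. Math.}, 2024.

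\bibitem{Gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.} 50, 1985.

\bibitem{HSX} H. Huo, W. Sun and L. Xiao, ``New conditions on stable recovery of weighted sparse signals via weighted $l_1$ minimization,'' \emph{Circuits Systems Signal Process.} 37, 2018.

\bibitem{Karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani, ``Global wire routing in two-dimensional arrays,'' \emph{Algorithmica} 2, 1987.

\bibitem{MS} H. Mansour and R. Saab, ``Recovery analysis for weighted $\ell_1$-minimization using a null space property,'' arXiv:1412.1565.

\bibitem{MY} H. Mansour and \"O. Y{\i}lmaz, ``Weighted-$\ell_1$ minimization with multiple weighting sets,'' arXiv:1205.6845.

\bibitem{NSW} D. Needell, R. Saab and T. Woolf, ``Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information,'' \emph{Inf. Inference} 6, 2017; arXiv:1606.01295.

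\bibitem{RW} H. Rauhut and R. Ward, ``Interpolation via weighted $\ell_1$ minimization,'' \emph{Appl. Comput. Harmon. Anal.} 40, 2016; arXiv:1308.0759.

\bibitem{TG} Y. Traonmilin and R. Gribonval, ``Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all,'' \emph{Appl. Comput. Harmon. Anal.} 45, 2018.

\bibitem{TGV} Y. Traonmilin, R. Gribonval and S. Vaiter, ``A theory of optimal convex regularization for low-dimensional recovery,'' arXiv:2112.03540.

\bibitem{ZL} R. Zhang and S. Li, ``A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$,'' \emph{IEEE Trans. Inf. Theory} 64, 2018.

\end{thebibliography}

\end{document}
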